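# Coherence in Lloyd's $k$-Means Algorithm: Amortized Analysis and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Few points change cluster in a typical stage of Lloyd's $k$-means algorithm, and many implementations try to profit from this coherence. We study how much can be gained. Call a set of $n$ points *diffuse* if the number of points in any slab is at most proportional to the slab's width, up to a small additive term. Any point set becomes diffuse, with high probability, under Gaussian perturbation. We give a simple exact implementation that runs $T$ stages with $R$ reassignments in time $O^*(T+\min\{n\sqrt T,\ n+R\})$ on diffuse data, provided the cluster sizes stay balanced. The notation hides factors polynomial in $k$, the dimension, $\log n$, and the parameters of diffuseness and balance. For $k=2$, the bound $O^*(T+n\sqrt T)$ needs no balance.

We then show that the square root is best possible. For $T=n^\alpha$ with $0<\alpha<1$, perturbed data in dimension $O(\log^2 n)$ can cause $n\sqrt T/\mathrm{polylog}\,n$ reassignments. Under the Orthogonal Vectors Hypothesis, no algorithm that reports the exact centers of every stage achieves a smaller exponent of $T$ on perturbed data, and none achieves an exponent below 1 on arbitrary data.

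## 1 Introduction

The $k$-means problem asks for $k$ centers that minimize the mean squared distance from $n$ given points in $\mathbf R^d$ to their nearest centers. The standard heuristic is Lloyd's algorithm [15]. Each of its *stages* assigns every point to its nearest center and then replaces every center by the centroid of its points. The number $T$ of stages can be exponential [21], although its expectation is polynomial after a Gaussian perturbation of the data [2]. Our subject is the cost of executing these stages, which is $O(dknT)$ by brute force.

One way to lower this cost is to store the points in a kd-tree [1, 14, 17]. Kanungo et al. [14] analyzed the resulting *filtering algorithm* for well-separated clusters with centers near the true means. Their bound is exponential in $d$, and for fixed separation it is linear in $n$ per stage. They closed by observing that the algorithm learns nothing from the previous stage, although most points presumably keep their centers. A kinetic method [13] had proved complicated and not much faster, and they asked for a simple algorithm that exploits this coherence.

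Many have since been proposed. Elkan [8] and Hamerly [10] carry distance bounds from one stage to the next. Drake and Hamerly [7, 11] keep such bounds in heaps, and further refinements appear in [6, 16]. These methods are widely used, but they lack running time guarantees, as was noted again in [19]. The closest theoretical result we know is Curtin's bound of $O(n+k\log k)$ per stage, under assumptions on expansion constants and tree imbalance [5]. This still totals at least $nT$. It has remained unclear whether coherence yields any asymptotic saving in high dimensions.

In this paper we show that on diffuse data the factor $T$ can be replaced by $\sqrt T$, provided that $k=2$ or the cluster sizes stay balanced. With balanced clusters, the time after the first stage is also essentially proportional to the number of reassignments. The remaining factors are polynomial in $k$, $d$, $\log n$ and the parameters of the data. The points need not form natural clusters, and the initial centers may be chosen after seeing the data.

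We also show that the exponent $1/2$ belongs to the problem and not just to our method. We construct perturbed instances, with two nearly equal clusters, in which the average point changes cluster $\sqrt T/\mathrm{polylog}\,n$ times. On these instances the centers can be steered past about $\sqrt T$ prescribed vectors. This gives a conditional lower bound for every implementation that reports the exact centers of each stage, including those that move points in bulk.

Several ingredients come from earlier work. Certificates with deadlines are taken from kinetic data structures [4]. Slab counts for perturbed points, and their use in separating two centroids, appear in [2, 3]. Bounding the length of a descent path through the decrease of the objective is standard (see [9]). The long valley in our lower bound is modeled on Nesterov's Chebyshev–Rosenbrock function (see [12]).

Section 2 describes the algorithm, and Section 3 gives its data-sensitive analysis. The lower bounds are proved in Section 4.

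## 2 The Odometer Algorithm

Let $P$ be the data set, and let $2\le k\le n$. Stage $t=0,1,\ldots$ begins with centers $c_1^t,\ldots,c_k^t$. The *owner* $a_t(x)$ of a point $x$ is the index of its nearest center, with ties going to the smallest index. The *cluster* $V_j^t$ is the set of points owned by $j$, and $c_j^{t+1}$ is its centroid. A center with an empty cluster stays in place. Put $\delta_j^t=|c_j^{t+1}-c_j^t|$.

A run ends when no center moves or a prescribed number of stages is reached. Let $T$ be its number of stages and $R$ its number of *reassignments*, that is, pairs $(x,t)$ with $a_t(x)\ne a_{t-1}(x)$. Then $T\le R+2$. An *exact implementation* is an algorithm that outputs the centers after every stage.

Our implementation gives each center $j$ an *odometer* $\ell_j$, which records the total distance it has traveled. Each point $x$ has an odometer $\ell(x)$, which advances by $\delta^t_{a_t(x)}$ in stage $t$. We store $\ell(x)$ as an offset from the owner's odometer, so it needs attention only when $x$ changes owner.

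For $j\ne a_t(x)$, define the *slack*
$$s_t(x,j)=|x-c_j^t|-|x-c^t_{a_t(x)}|\ \ge 0.$$
Every such pair $(x,j)$ holds a *certificate*. A certificate issued with slack $s$ *expires* once $\ell_j$ or $\ell(x)$ has advanced by at least $s/2$. Stage 0 computes all distances and issues all certificates. Later stages follow Fig. 1.

```
Stage() {
    remove all expired certificates;
    for each (point x that lost a certificate) {
        Z ← {owner(x)} ∪ {j : certificate (x,j) expired};
        a ← the member of Z whose center is nearest to x;
        if (a ≠ owner(x)) transfer x to a, updating sums, counts and offset;
        for each (j ∈ Z \ {a}) issue a new certificate (x,j);
    }
    move each center to its centroid and advance its odometer;
}
```

Figure 1: The Odometer Algorithm.

Expired certificates are found with three kinds of heaps. Center $j$ keeps the certificates $(x,j)$ ordered by their deadlines on $\ell_j$. Point $x$ keeps its certificates ordered by their deadlines on $\ell(x)$. Each center also keeps its own points, ordered by the earliest of the latter deadlines minus the offset. No key changes when a center moves.

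We count arithmetic operations and square roots at unit cost. Approximate square roots suffice: rounding displacements up and slacks down preserves correctness, and acts on the analysis as a negligible increase in each $\delta_j^t$.

**Lemma 1** *The odometer algorithm is exact on every input. If $E$ certificates expire during a run, then $R\le E$ and the running time is $O((d+\log n)(kn+kT+E))$.*

**Proof**: Suppose that $(x,j)$ was issued with slack $s$ and has not expired. The distance from $x$ to center $j$ has fallen by less than $s/2$. The distance from $x$ to its owner has grown by less than $s/2$, since a change of owner never increases it. So $j$ is strictly farther than the owner, and $Z$ contains every nearest center. In particular, each reassignment requires an expiration. Each expiration costs $O(1)$ vector and heap operations, and each stage costs $O(k)$ more. □

The algorithm is a variant of existing ones. It keeps one bound per point and center, as Elkan's does [8]. It avoids a scan of the points by using heaps and cumulative displacements, as Drake and Hamerly do for a single bound per point [7, 11]. Our contribution lies in the analysis.

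## 3 Data Sensitive Analysis

A certificate expires often only if its point lies close to the bisector of two centers. This suggests the following condition, which involves the data alone. For $\sigma>0$ and an integer $h\ge1$, call $P$ *$(\sigma,h)$-diffuse* if, for every hyperplane $H$ and every $w\ge0$, at most $h+nw/\sigma$ points lie within distance $w$ of $H$.

Let $D$ be the diameter of $P$ together with the initial centers. All later centers lie in the convex hull of this set. We may assume $\sigma\le D$, and we put
$$\rho=D/\sigma .$$

**Lemma 2** *Add independent $N(0,\sigma_0^2I)$ noise to any $n$ points in $\mathbf R^d$. With probability at least $1-1/n$, the result is $(\sigma_0/8,h)$-diffuse for $h=\lceil20(d+1)\ln(2n+1)\rceil$.*

**Proof**: We use symmetrization [20]. A slab of half-width $w$ contains at most $nw/\sigma_0$ points in expectation. Suppose some slab contains $N>h+8nw/\sigma_0$ points. By Markov's inequality, with probability at least $1/2$ a second, independent perturbation puts $N'\le2nw/\sigma_0$ points in that slab, and then $N>h+4N'$.

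Now condition on the unordered pairs of perturbed copies. Slabs cut out at most $(2n+1)^{2(d+1)}$ subsets of these $2n$ points [18]. For a subset of size $q=N+N'$, the event $N>h+4N'$ requires $q>h$ and $N-N'\ge3q/5$. Since $N-N'$ is a sum of at most $q$ independent signs, Hoeffding's inequality bounds the probability by $e^{-h/6}$. Finally, $2(2n+1)^{2(d+1)}e^{-h/6}\le1/n$. □

In a diffuse set, the $i$th closest point to a hyperplane $H$ is at distance at least $\sigma(i-h)/n$. Summing over $i$ gives
$$\sum_{x\in P}\min\Big\{1,\frac{w}{\operatorname{dist}(x,H)}\Big\}\le h+(1+\ln n)\frac{nw}{\sigma}. \tag{1}$$
Here and below, such a minimum is 1 if the denominator vanishes. In the same way, any $q\ge2h$ points have mean distance at least $\sigma q/(8n)$ from $H$.

When two centers are close, a small displacement can swing their bisector widely. The next lemma limits how tightly centers can crowd together.

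**Lemma 3** (Packing of Centroids) *Let $P$ be $(\sigma,h)$-diffuse. Consider two or more nonempty clusters of one stage, containing $q\ge2h$ points in total. The set of their centroids has diameter at least $\sigma q/(16n)$.*

**Proof**: Let $c_a$ be the centers that define these clusters, and let $c'_a$ be the centroids. Denote the diameters of the two sets by $\Delta>0$ and $\Delta'$. Put $f_a(x)=\langle x,c_a\rangle-|c_a|^2/2$. The affine function $f_a-f_b$ is nonnegative on $V_a$ and nonpositive on $V_b$. Its mean over $V_a$ is therefore
$$(f_a-f_b)(c'_a)\le(f_a-f_b)(c'_a)-(f_a-f_b)(c'_b)=\langle c_a-c_b,\,c'_a-c'_b\rangle\le\Delta\Delta'.$$
Choose $b,e$ with $|c_b-c_e|=\Delta$, and let $H$ be their bisector. For $x\in V_a$,
$$\Delta\operatorname{dist}(x,H)=|f_b(x)-f_e(x)|\le(f_a-f_b)(x)+(f_a-f_e)(x).$$
Thus all $q$ points together have mean distance at most $2\Delta'$ from the single hyperplane $H$. Hence $2\Delta'\ge\sigma q/(8n)$. □

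Next we distribute the expirations among the stages. Let $\bar\delta_j^t=\delta_j^{t-1}+\delta_j^t$, with $\delta_j^{-1}=0$, and define
$$W_t=\sum_{x\in P}\ \sum_{j\ne a_t(x)}\min\Big\{1,\frac{\bar\delta^t_j+\bar\delta^t_{a_t(x)}}{s_t(x,j)}\Big\}.$$

**Lemma 4** *On every input, $E\le3\sum_tW_t$.*

**Proof**: Let $(x,j)$ be issued in stage $t_0$ with slack $s$ and removed in stage $t_1$. In the stages $t_0\le t<t_1$ the owner of $x$ is not $j$. For these stages put $M_t=\bar\delta^t_j+\bar\delta^t_{a_t(x)}$, and let $S=\sum_tM_t$. Expiration implies $S\ge s/2$.

From stage $t-1$ to stage $t$, the distance from $x$ to center $j$ grows by at most $\delta_j^{t-1}$. The distance to the nearest center falls by at most $\delta^{t-1}_{a_t(x)}$. So the slack grows by at most $M_t$, and $s_t(x,j)\le s+S\le3S$ throughout.

If $S>0$, the terms for $(x,j)$ in these stages add up to at least $\sum_tM_t/(3S)=1/3$. If $S=0$, then $s=0$ and the first term is 1. Different certificates use different terms. □

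For $0<\beta\le1$, call a stage *$\beta$-balanced* if each of its clusters has at least $\beta n/k$ points. We can now state the main upper bound.

**Theorem 1** *Let $P$ be $(\sigma,h)$-diffuse, and let $\beta n/k\ge h$. Consider a run from any initial centers, with $R$ reassignments and $T$ stages, of which $U$ are not $\beta$-balanced. The odometer algorithm takes time $O((d+\log n)X)$, where*
$$X=kn(1+U)+k^2hT+k^2\rho^2\log^2n\cdot\min\Big\{\frac{n\sqrt T}{\beta^{3/2}},\ \frac{R}{\beta^2}\Big\}.$$
*Moreover, $R=O(X)$.*

Some remarks are in order before the proof. An unbalanced stage is charged as a brute-force stage. For perturbed data, Lemma 2 gives $h=O(d\log n)$, so nothing is exponential in the dimension. When $U=0$, the second term of the minimum and $T\le R+2$ give time $O^*(n+R)$. Up to the hidden factors, this is the cost of reading the input and writing down the changes. On the other hand, the bound is quadratic in $k$ and $\rho$. Its first form improves on brute force only when $T$ is large compared with $k^2\rho^4/\beta^3$.

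**Proof**: Suppose that the centers of stage $t$ are distinct, and let $H_{aj}$ be the bisector of $c^t_a$ and $c^t_j$. For $x\in V_a^t$,
$$s_t(x,j)=\frac{2|c_a^t-c_j^t|\operatorname{dist}(x,H_{aj})}{|x-c_a^t|+|x-c_j^t|}\ge\frac{|c_a^t-c_j^t|}{D}\operatorname{dist}(x,H_{aj}).$$
Applying (1) to each ordered pair $(a,j)$ gives
$$W_t\le k^2h+2(1+\ln n)\,n\rho\sum_j\bar\delta_j^t\sum_{a\ne j}\frac1{|c_a^t-c_j^t|}. \tag{2}$$

Call $t$ *regular* if $t\ge2$ and stages $t-1$ and $t$ are balanced. At most $2U+2$ stages are not regular, and each has $W_t\le kn$.

For regular $t$, apply Lemma 3 to the clusters of stage $t-1$ whose centroids are $c_j^t$ and its $i$ nearest other centers. It shows that the $i$th nearest center is at distance at least $\sigma\beta(i+1)/(32k)$. Hence the inner sum in (2) is at most $32k\ln k/(\beta\sigma)$. Let $L$ be the sum of $\delta_j^t$ over all $j$ and all balanced stages $t\ge1$. Then
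$$\sum_tW_t=O\Big(kn(1+U)+k^2hT+\frac{kn\rho\log^2n}{\beta\sigma}\,L\Big). \tag{3}$$

We bound $L$ in two ways. Moving center $j$ to its centroid lowers the sum of squared distances by $|V_j^t|(\delta_j^t)^2$. That sum starts at no more than $nD^2$ and never rises. The squares of the terms of $L$ thus add up to at most $kD^2/\beta$, and Cauchy–Schwarz gives $L\le kD\sqrt{T/\beta}$.

Next, the vectors $x-c_j^t$ sum to zero over $V_j^{t-1}$. Hence, for $t\ge1$,
$$|V_j^t|\,\delta_j^t\le D\,|V_j^t\,\triangle\,V_j^{t-1}|, \tag{4}$$
which gives $L\le2kDR/(\beta n)$. Substituting both bounds in (3) and applying Lemmas 1 and 4 completes the proof. □

With two centers, balance is not needed for the square-root bound.

**Theorem 2** *If $P$ is $(\sigma,h)$-diffuse and $k=2$, then every run of $T$ stages takes time*
$$O\big((d+\log n)\,(hT+\rho^2n\sqrt T\log^2(n\rho))\big).$$

**Proof**: We may assume $n\ge2h$, since $E\le nT$. If a cluster is empty in stage 1, then no center moves and the run ends. Otherwise both clusters remain nonempty, because their centroids are distinct and each cluster has a point strictly on its centroid's side of the new bisector. By Lemma 3, $|c_1^t-c_2^t|\ge\sigma/16$ for $t\ge2$.

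Let $G_t=|V_1^t||V_2^t|\,|c_1^{t+1}-c_2^{t+1}|^2/n$. This is the sum of squared distances to the mean of $P$, minus the sum of squared distances to the centroids of stage $t$. For $t\ge2$ we therefore have $G_t-G_{t-1}\ge\sum_j|V_j^t|(\delta_j^t)^2$. Also, $G_t\le D^2\min_j|V_j^t|$. It follows that
$$\sum_j(\delta_j^t)^2\le D^2\,\frac{G_t-G_{t-1}}{G_t}\le D^2\ln\frac{G_t}{G_{t-1}}.$$
Since $G_1\ge\sigma^2/512$ and $G_t\le nD^2$, Cauchy–Schwarz gives $\sum_{t\ge2}\sum_j\delta_j^t\le D\sqrt{2T\ln(512n\rho^2)}$. Now use (2) for $t\ge3$, followed by Lemmas 1 and 4. □

## 4 Lower Bounds

In the *Orthogonal Vectors* problem we are given two sets $\mathcal A,\mathcal B$ of $N$ vectors in $\{0,1\}^m$, with $m=\lceil\log^2N\rceil$. The task is to decide whether some $a\in\mathcal A$ and $v\in\mathcal B$ are orthogonal. The *Orthogonal Vectors Hypothesis* (OVH) states that no randomized word-RAM algorithm solves this in time $O(N^{2-\epsilon})$ for any $\epsilon>0$. It follows from the randomized Strong Exponential Time Hypothesis [22].

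A *smoothed instance* consists of a multiset of $n$ base points, initial centers, and a noise level $\sigma_0$. The data are the base points plus independent $N(0,\sigma_0^2I)$ noise, rounded to $O(\log n)$ bits when given to a word RAM. Let $\rho_0$ be the diameter of the base points and initial centers, divided by $\sigma_0$.

**Theorem 3** *Fix $0<\alpha<1$, let $k=2$, and stop the run after at most $T=\lceil n^\alpha\rceil$ stages.*

*(i) There are smoothed instances with $d=O(\log^2n)$ and $\rho_0=\mathrm{polylog}\,n$ on which $R\ge n\sqrt T/\mathrm{polylog}\,n$ with probability $1-O(1/n)$.*

*(ii) Under OVH, there is no $\epsilon>0$ for which an exact implementation has expected time $nT^{1/2-\epsilon}(d\rho_0\log n)^{O(1)}$ on all smoothed instances with $\rho_0\ge1$.*

**Theorem 4** *Under OVH, there is no $\epsilon>0$ for which an exact implementation runs in time $(nT^{1-\epsilon}+R)(d\log n)^{O(1)}$ on arbitrary data, even for $k=2$.*

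Thus the exponent of $T$ in Theorems 1 and 2 is conditionally optimal, and some condition such as diffuseness is needed to obtain it.

The idea behind Theorem 3 is as follows. On symmetric data, Lloyd's algorithm with two centers performs gradient ascent on a function that we can design. We make some coordinates of a center behave like a train of gears, each turning three times as fast as the next. A weak force on the slowest gear drives the fastest through an angle $\Lambda$ in roughly $\Lambda^2$ stages. The gears serve as a clock. Light *guide* points, each active at one clock position, pull the remaining coordinates (the *register*) toward one prescribed vector after another.

### 4.1 The Construction

Let $a_1,\ldots,a_M\in\{0,1\}^m$ be given. We call them *queries*, and denote their convex hull by $K$. Assume $m^CM^2\le n\le2^m$ for a sufficiently large constant $C$. Asymptotic notation refers to $m\to\infty$.

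Put $B=m^5$, and let $\Lambda=3^p$ be the least power of 3 that is at least $MB$. Then $p=O(m)$. Set
$$\omega=m^{-10}/\Lambda,\qquad\xi=\omega/m^4,\qquad\eta=m^{-5},\qquad\sigma_0=m^{-4}.$$
We write vectors as $c=(b,z,u)$, with $b\in\mathbf R$, gears $z=(z_0,\ldots,z_p)\in\mathbf C^{p+1}$, and register $u\in\mathbf R^{m+1}$. Inner products are real, and $d=\Theta(m)$.

The clock positions form the curve $\gamma(s)=(e^{\mathrm is/3^l})_{l=0}^p$. Define
$$Q(r)=\tfrac12|\gamma(s+r)-\gamma(s)|^2=\sum_{l=0}^p\big(1-\cos(r/3^l)\big).$$
Then $Q(r)\ge1-\cos r$, and
$$Q(r)<0.15\ \text{ for }|r|\le\tfrac12,\qquad Q(r)>0.45\ \text{ for }1\le|r|\le\pi\Lambda. \tag{5}$$
The first bound follows from $Q(r)\le9r^2/16$. The second holds because some $|r|/3^l$ lies in $[1,\pi]$.

Adjacent gears are coupled by the function
$$g(z,z')=\mathrm E\,\big|\langle z,e^{3\mathrm i\vartheta}\rangle-\langle z',e^{\mathrm i\vartheta}\rangle\big|\qquad(z,z'\in\mathbf C),$$
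where $\vartheta$ is a uniform angle. It is 1-Lipschitz in each argument. Suppose $|z|=|z'|=1$ and $\psi=\arg z-3\arg z'$. The Fourier series $|\sin\vartheta|=\frac2\pi-\frac4\pi\sum_{j\ge1}\frac{\cos2j\vartheta}{4j^2-1}$ gives
$$g(z,z')=2\,\mathrm E\,|\sin\vartheta\,\sin(2\vartheta+\psi/2)|=\frac8{\pi^2}+\frac{16}{\pi^2}\sum_{j\ge1}\frac{\cos j\psi}{(4j^2-1)(16j^2-1)}.$$
All coefficients are positive, so
$$g(z,z')\le g(1,1)-(1-\cos\psi)/30. \tag{6}$$

For each integer $j$ with $|j|\le\Lambda$, let $q_j=(1,a_i)$, where $i=\min\{M,1+\lfloor|j|/B\rfloor\}$. Define the guides and the *anchor* by
$$y_j=\big(0.3-(p+1),\ \gamma(j),\ q_j/m\big),\qquad A=\big(1,\ (0,\ldots,0,\mathrm im^{-8}),\ 0\big)+\frac\omega2\sum_jy_j.$$
Note that $|A-(1,0,0)|=O(m^{-8})$.

Consider the function
$$\sum_{l=0}^p|z_l|+|u|+m^{-4}\sum_{l=1}^pg(z_{l-1},z_l)+\frac\omega2\sum_j|\langle y_j,c\rangle|. \tag{7}$$
Each term is a weight times $\mathrm E|\langle y,c\rangle|$, for a random vector $y$ of length $O(m)$. For $|z_l|$ and $|u|$, use weight 1 and take $y$ uniform on a suitable circle or sphere. The total weight $W$ satisfies $1\le W=O(m)$. Mixing in proportion to the weights, we can write (7) as $W\,\mathrm E|\langle y,c\rangle|$ for a single random vector $y$.

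Draw $n$ independent base points. Each is $\pm A/(1-\eta)$ with probability $1-\eta$ and $\pm(W/\eta)y$ with probability $\eta$, where the signs are uniform. They have length $O(m^7)$, so $\rho_0=O(m^{11})$. Let $P$ be their perturbation. The initial centers are $\pm c^0$, where $c^0=(1,\gamma(0),q_0/|q_0|)$.

With probability $1-ne^{-\Omega(m^2)}$, all noise vectors have length at most $m^{-3}$. We condition on this. The points of $P$ are then independent copies of a symmetric random vector $x$. Its noise is rotation invariant, and every one-dimensional projection of the noise has density at most $1/\sigma_0$. Define
$$F(c)=\mathrm E\,|\langle x,c\rangle|,\qquad\Psi(c)=F(c)-|c|^2/2.$$
The function $F$ is convex, and $\nabla F(c)=\mathrm E[\operatorname{sign}\langle x,c\rangle\,x]$ for $c\ne0$. It is a norm bounded by $O(\sqrt m)|c|$, so $|\nabla F|=O(\sqrt m)$.

Let $\mathcal H=\{(1,\gamma(s),u):s\in\mathbf R,\ |u|=1\}$. Call $c$ *admissible* if it is within distance $1/2$ of $\mathcal H$. In that case $|c|=O(\sqrt m)$, and every perturbed copy $x$ of $A/(1-\eta)$ has $\langle x,c\rangle\ge1/3$. The anchors therefore contribute exactly $\langle A,c\rangle$ to $F(c)$. Using $(r+|r|)/2=r_+$, we obtain
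$$F(c)=F_0(c)+b+m^{-8}\operatorname{Im}z_p+\omega\sum_j\mathrm E\,\langle y_j+\zeta,c\rangle_+ \tag{8}$$
near every admissible $c$. Here $\zeta$ is the noise multiplied by $\eta/W$, and $F_0$ consists of the first three parts of (7), with $y+\zeta$ in place of $y$.

The noise changes these parts by at most $\eta m^{-3}|c|=O(m^{-7})$. The function $F_0$ is invariant under orthogonal maps of $u$, and under the *clock rotations* $z_l\mapsto e^{\mathrm ir/3^l}z_l$.

### 4.2 The Motion of the Centers

We first show that a stage on $P$ is nearly a step of gradient ascent on $\Psi$. Put $\xi_0=\xi/m^8$.

**Lemma 5** *With probability $1-O(1/n)$, the following holds for all admissible $c$ and all $|\mu|\le m\xi_0$. A stage that starts from centers $\mu\pm c$ has clusters of size $(1/2+o(1))n$. It produces centers $\mu'\pm c'$ with $|\mu'|\le m\xi_0$ and $|c'-\nabla F(c)|\le\xi$.*

**Proof**: For a class of sets of VC-dimension $v$, with probability $1-1/n$ all empirical frequencies are within $O(\sqrt{v\log n/n})$ of the true probabilities [20]. Apply this to intersections of two halfspaces. Let one of the two be a coordinate halfspace and integrate over its threshold. We find that for every halfspace $S$, the sample averages of $1_S(x)$ and $1_S(x)\,x$ are within $m^{O(1)}/\sqrt n$ of their expectations. This is at most $\xi_0$ when $C$ is large.

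Let $\bar x$, $e$ and $Y$ be the sample averages of $x$, of $\operatorname{sign}\langle x-\mu,c\rangle$, and of $\operatorname{sign}\langle x-\mu,c\rangle\,x$. The slab between the hyperplanes $\langle x,c\rangle=0$ and $\langle x-\mu,c\rangle=0$ has width at most $|\mu|$ and contains no anchors. Its probability is thus at most $\eta|\mu|/\sigma_0\le\xi_0$. By the symmetry of $x$,
$$|\bar x|=O(\xi_0),\qquad|e|=O(\xi_0),\qquad|Y-\nabla F(c)|=O(m^7\xi_0).$$
The new centers are $(\bar x\pm Y)/(1\pm e)$. Hence
$$\mu'=\frac{\bar x-eY}{1-e^2},\qquad c'=\frac{Y-e\bar x}{1-e^2}.$$
Since $|Y|=O(\sqrt m)$, both claims follow. □

Next we describe $\Psi$ near $\mathcal H$.

**Lemma 6** *Let $c$ be admissible, with $\Psi(c)\ge\Psi(c^0)$.*

*(i) We have $\Psi(c)-\Psi(c^0)=O(m^{-7})$. The numbers $b$, $|u|$ and $|z_l|$ are $1+O(m^{-7/2})$. There is a real $s$, congruent to $\arg z_0$ modulo $2\pi$, with $|z-\gamma(s)|=O(m^{-3/2})$.*

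*(ii) If such an $s$ satisfies $|s|\le\Lambda$, then $|\nabla\Psi(c)|\ge m^{-8}/(3\Lambda)$. The register part of $\nabla F(c)$ is then $\kappa u+(\omega/m)\sum_j\theta_jq_j$, for a scalar $\kappa$ and numbers $\theta_j\in[0,1]$. Here $\theta_j=1$ if $|s-j|\le1/2$, and $\theta_j=0$ if $|s-j|\ge1$.*

**Proof**: Let $\psi_l\in[-\pi,\pi]$ be congruent to $\arg z_{l-1}-3\arg z_l$, and put
$$\Delta^2=(b-1)^2+(|u|-1)^2+\sum_l(|z_l|-1)^2.$$
The last two terms of (8) are $O(m^{-8})$ at admissible points. By (6) and the Lipschitz property of $g$,
$$\Psi(c)-\Psi(c^0)\le O(m^{-7})-\frac{\Delta^2}2+2m^{-4}\sum_l\big||z_l|-1\big|-\frac{m^{-4}}{30}\sum_l(1-\cos\psi_l).$$
The third term is at most $\Delta^2/4+O(m^{-7})$. Hence $\Psi(c)-\Psi(c^0)$ and $\Delta^2$ are $O(m^{-7})$, and $\sum_l\psi_l^2=O(m^{-3})$.

Choose an argument $\phi_p$ of $z_p$, define $\phi_{l-1}=3\phi_l+\psi_l$, and let $s=\phi_0$. Each $\phi_l$ is an argument of $z_l$, and
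$$\phi_l-s/3^l=-\sum_{i=1}^l3^{i-l-1}\psi_i.$$
The vector of these differences has length at most $\frac12(\sum_l\psi_l^2)^{1/2}$. This proves (i).

By rotation invariance of $\zeta$, the gradient of $\mathrm E\langle y_j+\zeta,c\rangle_+$ is $\theta_jy_j$ plus a multiple of $c$, where $\theta_j=\Pr(\langle y_j+\zeta,c\rangle>0)$. By (i),
$$\langle y_j+\zeta,c\rangle=0.3-Q(s-j)+o(1),$$
so (5) gives the stated values of $\theta_j$. The register part of $\nabla F_0$ is a multiple of $u$ by symmetry. This gives the formula in (ii).

Finally, differentiate $\Psi$ along the clock rotation, whose velocity has length at most $1.1$. The terms $F_0$, $b$ and $|c|^2/2$ are constant. At most two guides have $\theta_j>0$, and they contribute $O(\omega)$. The remaining term contributes $m^{-8}\operatorname{Re}z_p/\Lambda\ge(\cos1-o(1))\,m^{-8}/\Lambda$. The bound on $|\nabla\Psi|$ follows. □

Write the centers of stage $t$ as $\mu^t\pm c^t$, and the register of $c^t$ as $u^t=u_0^t\,(1,w^t)$. We say that a query $a_i$ is *displayed* at time $t$ if $|w^t-a_i|\le1/m$.

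**Lemma 7** *Suppose that the event of Lemma 5 holds. The run lasts beyond a time $\tau=O(m^{19}M^2)$ with the following properties.*

*(i) For $t\le\tau$, we have $|\mu^t|\le m\xi_0$, $\operatorname{dist}(c^t,\mathcal H)=o(1)$, $u_0^t\ge1/(2\sqrt m)$ and $\operatorname{dist}(w^t,K)\le1/m$.*

*(ii) $\sum_{1\le t<\tau}|c^{t+1}-c^t|\ge\Lambda/3$.*

*(iii) At least $M/2$ queries are displayed by time $\tau$.*

**Proof**: We first follow the clock, starting from $s_0=0$. Suppose that $|\mu^t|\le m\xi_0$, and that $c^t$ satisfies the hypotheses of Lemma 6 with clock position $|s_t|\le\Lambda$. Let $v=c^{t+1}-c^t$. By Lemmas 5 and 6,
$$|v-\nabla\Psi(c^t)|\le\xi=o(|\nabla\Psi(c^t)|).$$
For $0\le r\le1$, convexity of $F$ gives
$$\Psi(c^t+rv)-\Psi(c^t)\ge r\langle\nabla\Psi(c^t),v\rangle-r^2|v|^2/2\ge r|v|^2/3. \tag{9}$$
By Lemma 6(i), every admissible point of this segment is within $o(1)$ of $\mathcal H$. By continuity the whole segment is admissible. So $c^{t+1}$ also satisfies the hypotheses of Lemma 6, and (9) gives $|v|=o(1)$.

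The curve $\gamma$ has period $2\pi\Lambda$, so we may choose $s_{t+1}$ within $\pi\Lambda$ of $s_t$. Then $Q(s_{t+1}-s_t)=o(1)$, which forces $s_{t+1}-s_t=o(1)$. Since these numbers are arguments of the fastest gear,
$$|s_{t+1}-s_t|\le2\,|c^{t+1}-c^t|. \tag{10}$$

Let $\tau$ be the first time with $|s_\tau|>\Lambda$. Summing (9) gives
$$\sum_{t<\tau}|c^{t+1}-c^t|^2=O(m^{-7}). \tag{11}$$
Each term is $\Omega(m^{-16}/\Lambda^2)$, so $\tau=O(m^9\Lambda^2)=O(m^{19}M^2)$. Part (ii) follows from (10).

We turn to the register. Suppose that $u_0^t>0$ and $\operatorname{dist}(w^t,K)\le1/m$, as is true for $t=0$. Since $|u^t|=1+o(1)$, we have $1/(2\sqrt m)\le u_0^t\le1+o(1)$. For $t<\tau$, Lemmas 5 and 6 give
$$u^{t+1}=\kappa u^t+f\,(1,\bar a)+O(\xi).$$
Here $\omega/m\le f\le2\omega/m$, and $\bar a$ is a convex combination of the queries carried by guides with $|j-s_t|<1$. Since $|u^{t+1}-u^t|=o(1)$, we have $\kappa=1+o(1)$. So $u_0^{t+1}>0$, and dividing by it yields
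$$w^{t+1}=(1-\lambda)w^t+\lambda\bar a+O(m\xi),\qquad\lambda=\frac f{\kappa u_0^t+f}\ge\frac\omega{2m}. \tag{12}$$
The error term is $O(\lambda/m^2)$. Hence $\operatorname{dist}(w^{t+1},K)\le1/m$, and (i) follows by induction.

For $1\le i\le M$, let $t_i^+$ be the first time with $|s_t|>iB-1$. Let $t_i^-$ be the last earlier time with $|s_t|<(i-1)B+1$. The intervals $[t_i^-,t_i^+)$ are disjoint, and $\bar a=a_i$ for $t_i^-<t<t_i^+$.

By (10), the steps in each interval have total length at least $B/3$. By (11), in at least half of the intervals their squares add up to $O(m^{-7}/M)$. By Cauchy–Schwarz, each of these intervals has
$$\Omega(B^2Mm^7)=\Omega(m^{12}\Lambda)=\Omega(m^2/\omega)$$
stages. Iterating (12) over such an interval gives $|w^{t_i^+}-a_i|\le e^{-\Omega(m)}+O(m^{-2})\le1/m$. □

### 4.3 Smoothed Data

**Proof of Theorem 3**: Take $m=\Theta(\log^2n)$ and $M=\lfloor n^{\alpha/2}/m^{10}\rfloor$. For large $n$, the construction applies and $\tau<T$.

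For (i), choose any queries. Both clusters have at least $n/3$ points up to time $\tau$, and $D=O(m^7)$. By (4) and Lemma 7(ii),
$$R=\Omega(n\Lambda/m^7)=n\sqrt T/\mathrm{polylog}\,n.$$
By averaging, some fixed choice of base points has failure probability $O(1/n)$.

For (ii), suppose such an implementation exists, with $\epsilon\le1/2$. Given $\mathcal A$ and $\mathcal B$, let $n=8N$, and use $M$ vectors of $\mathcal A$ as queries. With probability $1-e^{-\Omega(n)}$, the base points include $2N$ copies of $A'=A/(1-\eta)$. Form a second instance by replacing, for each $v\in\mathcal B$, two of these copies with
$$x_v=\big(0,\ 0,\ (-\tfrac12,v)/m\big)\qquad\text{and}\qquad2A'-x_v.$$
Use the same noise vectors as for $P$, and call the result $P'$. Each of $P$ and $P'$ is distributed as a smoothed instance, and each replaced pair has the same sum in both. Run the implementation on both.

Suppose that the two runs have the same centers at a time $t\le\tau$. By Lemma 7(i), the perturbed copies of $A'$ and of $2A'-x_v$ belong to the center $\mu^t+c^t$. The perturbed copy $x$ of $x_v$ satisfies
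$$\langle x-\mu^t,c^t\rangle=\frac{u_0^t}m\Big(\langle v,w^t\rangle-\frac12\Big)+O(m^{-5/2}),\qquad\frac{u_0^t}m\ge\frac{m^{-3/2}}2. \tag{13}$$
This has two consequences.

First, suppose no query is orthogonal to any $v\in\mathcal B$. Then $\langle v,w^t\rangle\ge1-m^{-1/2}$ for all $v$, so (13) is positive. The cluster sums and counts agree, and hence so do the centers at time $t+1$.

Second, suppose a query displayed at time $t$ is orthogonal to some $v$. Then $\langle v,w^t\rangle\le m^{-1/2}$, so (13) is negative. Compared with $P$, the cluster of $\mu^t+c^t$ in $P'$ has fewer points and a larger positive sum of $\langle x-\mu^t,c^t\rangle$. Hence the centers differ at time $t+1$.

From the output on $P$, find the first time $\tau^*\le\tau$ by which $M/2$ queries have been displayed. This only requires rounding each $w^t$ and looking it up. If the runs differ by time $\tau^*+1$, an orthogonal pair exists. Otherwise the displayed queries have no orthogonal partner. In that case we delete them from $\mathcal A$ and repeat. When fewer than $M$ vectors remain, we finish by brute force.

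There are $O(N/M)=o(n)$ rounds, so all succeed with probability $1-o(1)$. The total expected time is
$$(N/M)\,nT^{1/2-\epsilon}\,\mathrm{polylog}\,n+O(NMm)=N^{2-\alpha\epsilon}\,\mathrm{polylog}\,N.$$
By Markov's inequality, this contradicts OVH.

It remains to address precision. Round the data to a grid of spacing at most $n^{-2}$. A point changes sides of a hyperplane only if it lies within $O(\sqrt m/n^2)$ of it. By the uniform estimate in Lemma 5, such points form a fraction $m^{O(1)}/\sqrt n$ of the data, so that lemma is unaffected. Rounding the shifts $x_v-A'$ to the same grid keeps the pair sums exactly equal. □

### 4.4 Arbitrary Data

Without noise, a single pair of points can load a new query in every stage.

**Proof of Theorem 4**: Write $\mathcal A=\{a_0,\ldots,a_{N-1}\}$, and put $a_N=a_0$ and $H=N^2$. In $\mathbf R\times\mathbf R\times\mathbf R^m$, for $1\le j\le N$ and $v\in\mathcal B$, define
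$$x_j=\Big(\frac{3/2-j}H,\ 1,\ \frac{a_j-a_{j-1}}m\Big),\qquad x_v=\Big(-\frac1{2mH},\ 0,\ v\Big).$$
Let $S_0=2(H,0,a_0/m)$ and $A=S_0+\sum_jx_j-\sum_vx_v$. The data are the $n=4N+2$ points $\pm A$, $\pm x_j$ and $\pm x_v$. In the absence of ties, a stage maps centers $\pm2S/n$ to $\pm2S'/n$, where $S'$ is the sum of $\operatorname{sign}\langle x,S\rangle\,x$ over one point of each opposite pair. We start from $S_0$.

Put
$$S_t=S_0+2\sum_{j\le t}x_j=2\,(H_t,\ t,\ a_t/m),\qquad\text{so that}\quad|H_t-H|\le1.$$
Then $\langle A,S_t\rangle=(4+o(1))H^2>0$, and
$$\tfrac12\langle x_j,S_t\rangle=t-j+\tfrac32+o(1),\qquad\tfrac m2\langle x_v,S_t\rangle=\langle v,a_t\rangle-\tfrac12+o(1).$$
So $x_j$ has positive sign exactly when $j\le t+1$. If $a_t$ has no orthogonal partner, the stage maps $S_t$ to $S_{t+1}$. Otherwise it produces a larger first coordinate.

Hence $T=N$ stages follow the sequence $S_0,\ldots,S_N$ if and only if there is no orthogonal pair. In that case the clusters have equal size and $R\le2N$. Run the supposed implementation, and report a pair if it deviates from this sequence or exceeds its time bound for $R=2N$. This takes $N^{2-\epsilon}\,\mathrm{polylog}\,N$ time, contradicting OVH. □

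## 5 Concluding Remarks

On diffuse data, with two clusters or with balanced clusters, coherence lowers the cost of $T$ stages of Lloyd's algorithm from order $nT$ to $O^*(T+n\sqrt T)$. Under OVH, the exponent $1/2$ is optimal among implementations that report the centers of every stage, while on arbitrary data the optimal exponent is 1. For balanced runs on diffuse data, the odometer algorithm also does work proportional to the number of reassignments, up to the stated factors.

These results are asymptotic, and we have run no experiments. The lower bounds use dimension $\Theta(\log^2n)$ and large polylogarithmic factors. They leave room for tree-based methods in low dimensions, and they do not cover algorithms that output only the final centers.

Two questions about the upper bound remain open. One is whether its factor $k^2$ can be lowered to $k$. The other is whether balance is needed for $k\ge3$. The difficulty there is that a slowly moving large cluster might repeatedly set a small cluster in rapid motion, at almost no cost in distortion.
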